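\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{itemsep=1pt,topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\kl}{kl}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ber}{\mathrm{Ber}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bR}{\bar{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tbp}{\textit{TBP}}
\newcommand{\mtbp}{\textit{MTBP}}
\newcommand{\utbp}{\textit{UTBP}}
\newcommand{\ctbp}{\textit{CTBP}}
\newcommand{\alg}[1]{\textup{\texttt{#1}}}

\title{Exact Minimax Constants for the Thresholding Bandit Problem\\ under Shape Constraints}
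\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fixed budget \emph{Thresholding Bandit Problem} with $K$ arms supported in $[0,1]$, budget $T$ and threshold $\tau\in(0,1)$. The learner pays the largest distance from $\tau$ to the mean of an arm that it places on the wrong side. Cheshire, M\'enard and Carpentier (2020) found the order of the minimax expected regret when the means are (i) arbitrary, (ii) monotone, (iii) unimodal and (iv) concave. We determine its exact asymptotic value in all four cases. With $\sigma^2=\tau(1-\tau)$, it is equivalent to (i) $\sigma\sqrt{2K\log K/T}$, (ii) $\sigma\sqrt{2\log K/T}$, (iii) $\sigma\sqrt{K/(4eT)}$ and (iv) $2\sigma\sqrt{\log\log K/T}$. Each equivalence holds whenever $K\to\infty$ and the stated quantity tends to $0$, with no other relation between $K$ and $T$. The constant in (ii) agrees with the known one for noisy binary search at fixed confidence, and here our upper bound holds for every $K$ and $T$. The other three constants are, as far as we know, new.
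\end{abstract}

\section{Introduction}

In the Thresholding Bandit Problem (\tbp) a learner spends $T$ sequential samples on $K$ unknown distributions, called arms, and must then say which of their means $\mu_1,\dots,\mu_K$ lie above a threshold $\tau$ \citep{chen14,locatelli16}. Its simple regret is the largest gap $|\mu_k-\tau|$ among the arms it gets wrong.

\citet{cmc20} showed that the worst case expected regret depends strongly on the shape of the sequence $(\mu_k)_k$, and identified it up to multiplicative constants for four classes of shapes. We keep their model and their classes, and replace each of their four rates by an asymptotic equivalent. The constants separate strategies that the rates cannot: a strategy that spends a fixed share of its budget on a subsidiary task is no longer optimal. We take the four classes in turn.

\paragraph{Unstructured case, \tbp.}
The minimax order is $\sqrt{K\log K/T}$, and uniform sampling attains it \citep{cmc20}. This leaves room for adaptive sampling to gain a constant factor. It is known to gain in the problem dependent regime \citep{locatelli16}, and when each arm follows one of two known laws \citep{malloy14}.\\
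We show that in the minimax sense it gains nothing at first order.

\paragraph{Monotone constraint, \mtbp.}
This is a form of noisy binary search \citep{horstein63,bz74,kk07}, with minimax order $\sqrt{\log K/T}$ \citep{cmc20}. Later work treats the problem dependent regime, up to constants in the exponent \citep{cmc21}. The closest result to ours is that of \citet{gp23}, who found the sharp leading term of the sample complexity at a prescribed precision and confidence.\\
We prove a bound on the expected regret that has the sharp constant and is valid for all $K$ and $T$. The lemma behind it is the main tool for the next two cases.

\paragraph{Unimodal constraint, \utbp.}
Work on unimodal bandits mostly concerns cumulative regret or the best arm \citep{combes14,poiani24}. For thresholding, the minimax order is $\sqrt{K/T}$, and the known upper bound has an unspecified constant inherited from a best arm routine \citep{cmc20}.\\
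We show that the constant is $\sigma/(2\sqrt e)$. In this case the regret does not concentrate, since a narrow peak is missed with probability bounded away from zero. Our algorithm searches for the peak by sequential tests, and randomises its answer when it has found no arm above the threshold.

\paragraph{Concave constraint, \ctbp.}
The minimax order is $\sqrt{\log\log K/T}$, again with an unspecified constant in the upper bound \citep{cmc20}. The bounds of \citet{cmc21} are problem dependent, and those for convex optimisation with bandit feedback, such as \citet{agarwal11}, concern the optimum and not a level set.\\
We show that the constant is $2\sigma$. To first order, the whole cost is that of identifying two scales, one for each end of the set of arms above the threshold.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{c||c|c|c|c}
 & Unstructured & Monotone & Unimodal & Concave\\ \hline\hline
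Rate \citep{cmc20} & $\sqrt{\frac{K\log K}{T}}$ & $\sqrt{\frac{\log K}{T}}$ & $\sqrt{\frac KT}$ & $\sqrt{\frac{\log\log K}{T}}$\\ \hline
Limit of regret divided by rate & $\sqrt2\,\sigma$ & $\sqrt2\,\sigma$ & $\frac{\sigma}{2\sqrt e}$ & $2\sigma$
\end{tabular}
\caption{The minimax expected regret as $K\to\infty$ and the rate tends to $0$, with $\sigma^2=\tau(1-\tau)$.}
\label{tab:main}
\end{table}

\paragraph{Organisation of the paper.}
Table~\ref{tab:main} lists the results. Section~\ref{sec:prob} fixes the model, Section~\ref{sec:results} states the four theorems and compares them with earlier work, and Section~\ref{sec:alg} gives the algorithms. Each theorem is proved in its own appendix, lower bound first.

\section{Problem formulation}\label{sec:prob}

A bandit problem $\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge3$ distributions on $[0,1]$, with means $\mu_k$. The threshold $\tau\in(0,1)$ is fixed and known, and throughout
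\[\sigma^2:=\tau(1-\tau).\]
A strategy $\pi$, which may be randomised, makes at most $T$ pulls. At time $t$ it chooses an arm $k_t\in[K]=\{1,\dots,K\}$ and receives a fresh sample $Y_t\sim\nu_{k_t}$. It then returns the set $\hat S$ of arms that it declares above the threshold. For a level $y$ and sets $S\subset A\subset[K]$, put
\[\ell_y(S,A):=\max\Big(\{0\}\cup\{y-\mu_k:k\in S\}\cup\{\mu_k-y:k\in A\setminus S\}\Big).\]
The simple regret is $R_T:=\ell_\tau(\hat S,[K])$.

\paragraph{The four classes.}
We write $\cB$ for the set of all problems. The class $\cB_m$ contains those with non-decreasing means. The class $\cB_u$ contains those whose means are non-decreasing up to some arm and non-increasing after it. The class $\cB_c$ contains those with $\mu_{k-1}+\mu_{k+1}\le2\mu_k$ for $1<k<K$.

\paragraph{Minimax expected regret.}
For a class $\tilde\cB$, let
\[\bR_T^*(\tilde\cB):=\inf_\pi\sup_{\nu\in\tilde\cB}\EE_\nu[R_T].\]
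Limits are taken along an arbitrary sequence of pairs $(K,T)$ satisfying the stated conditions, and $\sim$ means that the ratio tends to $1$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $\tau$ and on fixed tuning parameters. They are uniform over bandit problems and, in lower bounds, over strategies.

\section{Exact minimax expected regret for \tbp, \mtbp, \utbp, \ctbp}\label{sec:results}

Theorems~\ref{thm:tbp} to~\ref{thm:ctbp} sharpen Theorems 1 to 4 of \citet{cmc20}, in the same order. The first is proved in Appendix~\ref{app:tbp}.

\begin{theorem}\label{thm:tbp}
If $K\to\infty$ and $K\log K/T\to0$, then
\[\bR_T^*(\cB)\sim\sigma\sqrt{\frac{2K\log K}{T}}.\]
Uniform sampling attains this value.
\end{theorem}

The upper bound is a union bound, and the content lies in the lower bound. The lower bound of \citet{cmc20} puts every mean at $\tau\pm\eps$, where a sequential test can stop early. We put almost every mean exactly at $\tau$. Such arms carry no regret but absorb the budget, much as the middle of the indifference zone is the slowest case for a sequential test \citep{kw57}.

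The next result is proved in Appendix~\ref{app:mtbp}.

\begin{theorem}\label{thm:mtbp}
For all $K$ and $T\ge1$, the strategy of Section~\ref{sec:algm} satisfies
\[\sup_{\nu\in\cB_m}\EE_\nu[R_T]\le\sigma\sqrt{\frac{2\log(K+1)}{T}}+\frac{4\log(K+1)}{T}.\]
If $K\to\infty$ and $\log K/T\to0$, then $\bR_T^*(\cB_m)\sim\sigma\sqrt{2\log K/T}$.
\end{theorem}

The value of this constant should be credited to \citet{gp23}. For small $\eps$, their algorithm reaches precision $\eps$ with probability $1-\delta$ after about
\[\frac{2\sigma^2}{\eps^{2}}\Big(\log K+O\big(\log^{2/3}K\,\log^{1/3}(1/\delta)+\log(1/\delta)\big)\Big)\]
pulls, and they show that the leading term is necessary. A direct conversion to expected regret needs both $\delta=o(\eps)$ and $\log(1/\delta)=o(\log K)$, so it covers only $T=K^{o(1)}$. Theorem~\ref{thm:mtbp} has no such restriction, and no term corresponding to $\log^{2/3}K$.

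The unimodal case is proved in Appendix~\ref{app:utbp}.

\begin{theorem}\label{thm:utbp}
If $K\to\infty$ and $K/T\to0$, then
\[\bR_T^*(\cB_u)\sim\frac{\sigma}{2\sqrt e}\sqrt{\frac KT}.\]
The algorithm \alg{Screen} comes arbitrarily close to this constant when its parameter $\eta$ is small.
\end{theorem}

The lower bound uses the single spike problems of \citet{cmc20}, with Pinsker's inequality replaced by a tight estimate. Those problems resemble the noisy computation of OR, whose sharp query complexity at vanishing error was found by \citet{zhu23}. There the two possible means are known. The difficulty in Theorem~\ref{thm:utbp} is the upper bound, which shows that not knowing the heights of the spike and of its surroundings costs nothing in the worst case.

The concave case is proved in Appendix~\ref{app:ctbp}.

\begin{theorem}\label{thm:ctbp}
If $K\to\infty$ and $\log\log K/T\to0$, then
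\[\bR_T^*(\cB_c)\sim2\sigma\sqrt{\frac{\log\log K}{T}}.\]
The algorithm \alg{Zoom} comes arbitrarily close to this constant when its parameter $M$ is large.
\end{theorem}

This is the value in Theorem~\ref{thm:mtbp} with $K$ replaced by $(\log K)^2$. The lower bound of \citet{cmc20} uses about $\log K$ increasing ramps. To reach the right constant one needs a ramp at each end, with unrelated slopes.

Theorems~\ref{thm:utbp} and~\ref{thm:ctbp} are first order statements. The remainders in their proofs vanish slowly, and we make no claim about the best constants for a fixed $K$.

\section{Asymptotically minimax algorithms}\label{sec:alg}

Every step and every call of a subroutine uses fresh samples. Ties are broken by a fixed rule.

\subsection{Unstructured case \tbp}

The algorithm \alg{Uniform} pulls each arm $\lfloor T/K\rfloor$ times and returns the arms with empirical mean at least $\tau$.

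\subsection{Monotone case \mtbp}\label{sec:algm}

Consider an ordered list of $N$ arms, renumbered $1,\dots,N$. A \emph{cut} is an integer $j\in\{0,\dots,N\}$, and it \emph{accepts} the arms $j+1,\dots,N$. The routine \alg{Bisect} maintains a probability vector on the cuts and always samples next to its median.

\begin{algorithm}[H]
\caption{\alg{Bisect}(list of $N$ arms, level $y\in[0,1]$, budget $n$)}
Set $v=y(1-y)$, $w=\log(N+1)/n$ and $\lambda=2/\big(3+\sqrt{3+2v/w}\big)$. Let $p_1$ be uniform on $\{0,\dots,N\}$.\\
For $t=1,\dots,n$:
\begin{enumerate}
\item Take $j_t$ such that $p_t^-:=\sum_{i<j_t}p_t(i)\le1/2$ and $p_t^+:=\sum_{i>j_t}p_t(i)\le1/2$.
\item Set $s_t(i)=1$ for $i<j_t$, $s_t(i)=-1$ for $i>j_t$, and $s_t(j_t)=(p_t^+-p_t^-)/p_t(j_t)$.
\item Pull $k_t=j_t+1$ if $s_t(j_t)\ge0$, and $k_t=j_t$ otherwise.
\item Set $p_{t+1}(i)=p_t(i)\big(1+\lambda s_t(i)(Y_t-y)\big)$ for all $i$.
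\end{enumerate}
Return the visited cuts $j_1,\dots,j_n$.
\end{algorithm}

For \mtbp{} we run \alg{Bisect}$([K],\tau,T)$, draw $U$ uniformly from $[T]$, and return the arms accepted by $j_U$.

Sampling at the median goes back to \citet{horstein63} and \citet{bz74}. \alg{Bisect} is a close variant of the Bayesian learner of \citet{gp23}, and like them we follow the weight of the correct cut. They deduce that a small fraction of the visited cuts is good. We instead bound the \emph{average regret} of the visited cuts, using a second order expansion as for the Prod forecaster \citep{cms07}. Returning $j_U$ is then the usual online-to-batch conversion.

\subsection{Unimodal case \utbp}

Fix $\eta\in(0,1/10]$ and set
\[n=(1-9\eta)\frac TK,\qquad u=\frac{\sigma}{\sqrt n}.\]
For a set of arms $A$, the routine \alg{Best}$(A)$ pulls each arm of $A$ exactly $\lfloor\eta T/|A|\rfloor$ times. It returns the arm with the largest empirical mean, together with that empirical mean.

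\begin{algorithm}[H]
\caption{\alg{Screen}}
\begin{enumerate}
\item Let $(m_0,x_0)=\alg{Best}([K])$.
\item Draw a uniformly random set $A_1$ of $\lceil\sqrt K\rceil$ arms, and let $(m_1,x_1)=\alg{Best}(A_1)$.
\item For each arm $k$ in turn, draw samples $Y_{k,1},Y_{k,2},\dots$ and form $S_k(s)=\sum_{i\le s}(Y_{k,i}-x_1-u/2)$. Discard the arm as soon as $S_k(s)\le-nu/2$. It \emph{survives} if it has not been discarded after $\lceil K^{1/4}n\rceil$ pulls. Interrupt this line if it would use more than $(1+4\eta)Kn$ pulls in total.
\item Let $A_2$ consist of $m_0$, $m_1$ and the survivors, and let $(m,x)=\alg{Best}(A_2)$.
\item Set $a=\min\{1,(\tau-x)_+/u\}$. With probability $a$, return $\emptyset$.
\item Otherwise set $y=\min\{\tau,x-2\eta u\}$. Run \alg{Bisect} with level $y$ and budget $\lfloor\eta T\rfloor$ on each of the lists $(1,2,\dots,m)$ and $(K,K-1,\dots,m)$. From each run take the cut visited at a uniformly random time, and return the arms accepted by at least one of the two cuts.
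\end{enumerate}
\end{algorithm}

The number of pulls is at most $5\eta T+(1+4\eta)(1-9\eta)T\le T$. Looking for a high arm and then searching on both sides of it is the plan of \citet{cmc20}. Screening against the best arm of a random subsample appears in the noisy MAX algorithm of \citet{zhu23}, and line 3 is a one-sided version of the test of \citet{wald45}.

The constant comes from the way lines 3 and 5 fit together. Here is the idea, in units of $u$. Suppose that most arms lie at distance $a$ below the threshold, and the peak at distance $b$ above it. Line 3 misses the peak with probability at most about $e^{1/2-a-b}$. In that event the empty set costs $b$ and line 6 costs $a$, so the expected cost is
\begin{equation}\label{eq:phi}
\varphi(a,b):=a(1-a+b)\le\tfrac12e^{a+b-1}\qquad(0\le a\le1,\ b\ge0).
\end{equation}
The inequality is the product of $2a\le e^{2a-1}$ and $1-a+b\le e^{b-a}$. Multiplying by the probability of a miss leaves $1/(2\sqrt e)$, whatever $a$ and $b$ are.

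\subsection{Concave case \ctbp}

Fix an integer $M\ge32$, and set $\gamma=1/M$ and $\Lambda=\log(4+M\log_2K)$. From \citet{cmc20} we take two ideas: geometric grids anchored at the ends of an interval, and a sequence of levels rising to $\tau$. We use finer grids, and arrange the phases so that the last one receives almost all of the budget.

The regret is now the maximum of two errors of the same size, so a bound on the mean of each is not enough. The routine \alg{Cut} therefore chooses among quantiles of the visited cuts, a device of \citet{gp23}. For a list of $N$ arms and a level $y$, define
\begin{equation}\label{eq:r}
g_k:=\min(\mu_k,\mu_N)-y\quad(1\le k\le N),\qquad r(j):=\max\{0,g_j,-g_{j+1}\}\quad(0\le j\le N),
\end{equation}
where the terms $g_0$ and $-g_{N+1}$ are omitted.

\begin{algorithm}[H]
\caption{\alg{Cut}(list of $N$ arms, $y$, $n$)}
\begin{enumerate}
\item Run \alg{Bisect} and sort $j_1,\dots,j_n$. The \emph{candidates} are the entries whose position in the sorted sequence is a multiple of $\lceil n/M\rceil$.
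\item Pull $\lceil n/M^2\rceil$ times the arm $N$, and each arm of the list equal to $j$ or $j+1$ for a candidate $j$.
\item Return the candidate that minimises $r(j)$ computed with these empirical means in place of the means.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{\alg{Refine}($I=\{l,\dots,l+d\}$, $y$, $n$)}
\begin{enumerate}
\item Let $\cO$ be the set of integers in $[0,d]$ that equal $0$ or $\lceil(1+\gamma)^i\rceil$ for an integer $i\ge0$.
\item Pull $\lceil n/M^2\rceil$ times each arm of $P=\{l+o,\ l+d-o:\ o\in\cO,\ o\ge d/4\}$. Let $m$ have the largest empirical mean. If this empirical mean is below $y$, return $\emptyset$.
\item The left list consists of the arms $l+o<m$ with $o\in\cO$, in increasing order, followed by $m$. The right list consists of the arms $l+d-o>m$ with $o\in\cO$, in decreasing order, followed by $m$.
\item Run \alg{Cut} with parameters $y,n$ on both lists. Return the smallest interval containing $m$ and all accepted arms.
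\end{enumerate}
\end{algorithm}

By convention \alg{Refine} returns $\emptyset$ when $I=\emptyset$. Now set $\zeta=\sqrt{M\Lambda/T}$ and
\[z_0=0,\quad n_0=\Big\lfloor\frac{(M-6)T}{2M+26}\Big\rfloor,\qquad z_i=4^{i+2}\zeta,\quad n_i=\Big\lceil\frac{T}{2^iM}\Big\rceil\quad(i\ge1).\]
Let $H$ be the largest $i$ with $z_i\le\tau$.

\begin{algorithm}[H]
\caption{\alg{Zoom}}
Set $I_{H+1}=[K]$. For $i=H,H-1,\dots,0$, let $I_i=\alg{Refine}(I_{i+1},\tau-z_i,n_i)$. Return $I_0$.
\end{algorithm}

\appendix

\section{Standard facts}

The divergence between $\ber(p)$ and $\ber(q)$ is $\kl(p,q)=\int_p^q\frac{s-p}{s(1-s)}\,\mathrm ds$. Since $|s(1-s)-\sigma^2|\le|s-\tau|$, this gives
\begin{equation}\label{eq:kl}
\kl(p,q)=(1+o(1))\frac{(p-q)^2}{2\sigma^2}\ \text{ as }p,q\to\tau,\qquad\kl(\tau,\mu)\ge\frac{(\mu-\tau)^2}{2(\sigma^2+|\mu-\tau|)}.
\end{equation}
If $|p-\tau|\le\eps\to0$, the log-likelihood ratio of one observation between $\ber(p)$ and $\ber(\tau)$ is $O(\eps)$.

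Let $Y\in[0,1]$ have mean $\mu$, and let $\hat\mu$ be the average of $n$ independent copies. We use the following bounds of \citet{hoeffding63}. First, $\log\EE e^{\theta(Y-\mu)}\le\theta^2/8$ for all real $\theta$. Second, $\PP(\hat\mu\ge\tau)\le e^{-n\kl(\tau,\mu)}$ if $\mu<\tau$, and $\PP(\hat\mu\le\tau)\le e^{-n\kl(\tau,\mu)}$ if $\mu>\tau$.

If $N$ arms are pulled $n$ times each and $\xi$ is the largest absolute error of their empirical means, the first bound gives $\PP(\xi^2>s)\le2Ne^{-2ns}$. Integrating,
\begin{equation}\label{eq:max}
\EE[\xi^2]\le\frac{1+\log(2N)}{2n}.
\end{equation}

\section{Proof of Theorem~\ref{thm:tbp}}\label{app:tbp}

The theorem follows from Propositions~\ref{prop:tbplo} and~\ref{prop:tbpup}.

\begin{proposition}\label{prop:tbplo}
If $K\to\infty$ and $K\log K/T\to0$, then $\bR_T^*(\cB)\ge(1-o(1))\,\sigma\sqrt{2K\log K/T}$.
\end{proposition}

\begin{proof}
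Fix $\eta\in(0,1/4)$ and set
\[n=(1+\eta)T/K,\qquad\eps=\sigma\sqrt{2(1-4\eta)\log K/n},\qquad p=K^{-\eta}.\]
Note that $\eps\to0$. Take Bernoulli arms with independent random means, equal to $\tau$ with probability $1-p$ and to each of $\tau\pm\eps$ with probability $p/2$. Draw in advance an infinite sequence of samples for each arm. Let $L_k^\pm(s)$ be the likelihood ratio of $\ber(\tau\pm\eps)$ to $\ber(\tau)$ on the first $s$ samples of arm $k$.

Call arm $k$ \emph{typical} if, for both signs and all $s\le n$,
\[\big|\log L_k^\pm(s)+s\kl(\tau,\tau\pm\eps)\big|\le\eta\log K.\]
Given $\mu_k=\tau$, Kolmogorov's maximal inequality shows that this fails with probability $O(n\eps^2/\log^2K)=o(1)$. As $p\to0$, the expected number of arms that are not typical is $o(K)$.

Fix a strategy, and let $N_k$ be its number of pulls of arm $k$. At most $K/(1+\eta)$ arms have $N_k>n$. So with probability $1-o(1)$, at least $\eta K/2$ arms are typical and have $N_k\le n$. By \eqref{eq:kl}, $n\kl(\tau,\tau\pm\eps)=(1-4\eta+o(1))\log K$, and each of these arms satisfies
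\[K^{-1+3\eta-o(1)}\le L_k^\pm(N_k)\le K^\eta.\]

Condition on the observations and on the internal randomness of the strategy. The likelihood factorises over the arms, so the means remain independent. For each of the arms above, the posterior probability of $\mu_k=\tau\pm\eps$ is
\[\frac{\frac p2L_k^\pm(N_k)}{1-p+\frac p2L_k^+(N_k)+\frac p2L_k^-(N_k)}\ge\frac14K^{-1+2\eta-o(1)}.\]
Whichever label arm $k$ receives, one of these two values forces $R_T\ge\eps$. Hence, with probability $1-o(1)$, the posterior probability of $R_T<\eps$ is at most $\exp(-\eta K^{2\eta-o(1)}/8)=o(1)$. The Bayes regret is therefore at least $(1-o(1))\eps$. Let $\eta\to0$.
\end{proof}

\begin{proposition}\label{prop:tbpup}
If $n=\lfloor T/K\rfloor\ge1$, then on every $\nu\in\cB$ the algorithm \alg{Uniform} satisfies
\[\EE[R_T]\le\sigma\sqrt{2\log(eK)/n}+2\log(eK)/n.\]
\end{proposition}

\begin{proof}
The function $\psi(s)=\sigma\sqrt{2s/n}+2s/n$ is a concave increasing bijection of $[0,\infty)$. Any $\Delta\ge\psi(s)$ satisfies $n\Delta^2\ge2s(\sigma^2+\Delta)$. By \eqref{eq:kl} and Hoeffding's second bound, an arm with gap larger than $\psi(s)$ is misclassified with probability at most $e^{-s}$. Thus $\PP(\psi^{-1}(R_T)>s)\le Ke^{-s}$, and so $\EE[\psi^{-1}(R_T)]\le\log(eK)$. Jensen's inequality concludes.
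\end{proof}

\section{Proof of Theorem~\ref{thm:mtbp}}\label{app:mtbp}

The lower bound is the classical strong converse argument of channel coding. We state it in a form that also serves for \ctbp.

\begin{lemma}\label{lem:pack}
Fix $\eta\in(0,1/2)$. Let $N\to\infty$ with $\log N/T\to0$, and set $\eps=\sigma\sqrt{2(1-2\eta)\log N/T}$. Suppose that $\tilde\cB$ contains $N$ Bernoulli problems with all means in $[\tau-\eps,\tau+\eps]$, and that no set $\hat S$ has regret less than $\eps'$ on two of them. Then $\bR_T^*(\tilde\cB)\ge(1-o(1))\eps'$.
\end{lemma}

\begin{proof}
Fix a strategy. Let $\PP_i$ be the law of the interaction in problem $i$, and $\PP_0$ its law when all arms are $\ber(\tau)$. Under $\PP_i$, the variable $\log(\mathrm d\PP_i/\mathrm d\PP_0)$ is the sum of $\sum_t\kl(\mu_{k_t},\tau)$ and a centred martingale. The first term is at most $(1-2\eta+o(1))\log N$, and the martingale has variance $O(T\eps^2)=O(\log N)$. By Chebyshev's inequality, $\PP_i(\mathrm d\PP_i/\mathrm d\PP_0>N^{1-\eta})=o(1)$ uniformly in $i$.

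Let $E_i$ be the event that $\hat S$ has regret less than $\eps'$ for problem $i$. These events are disjoint, so
\[\frac1N\sum_i\PP_i(E_i)\le\frac{N^{1-\eta}}{N}\sum_i\PP_0(E_i)+o(1)=o(1).\qedhere\]
\end{proof}

\begin{proposition}\label{prop:mlo}
If $K\to\infty$ and $\log K/T\to0$, then $\bR_T^*(\cB_m)\ge(1-o(1))\,\sigma\sqrt{2\log K/T}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:pack} to the $K+1$ non-decreasing sequences with values in $\{\tau-\eps,\tau+\eps\}$, with $\eps'=\eps$. Then let $\eta\to0$.
\end{proof}

We analyse \alg{Bisect} on any list along which the means are unimodal, since the later proofs need this. Recall $g$ and $r$ from \eqref{eq:r}. Unimodality gives $\mu_{k'}\ge\min(\mu_k,\mu_N)$ for $k\le k'\le N$, so $g$ is non-decreasing. It follows that the sublevel sets of $r$ are intervals, and that for every cut $j$,
\begin{equation}\label{eq:cut}
\mu_k\ge y-r(j)\ \text{ for }k>j,\qquad\min(\mu_k,\mu_N)\le y+r(j)\ \text{ for }k\le j.
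\end{equation}

\begin{lemma}\label{lem:bisect}
Run \alg{Bisect} on a list with unimodal means. Let $\beta=0$ if the means are non-decreasing, and $\beta=(y-\mu_N)_+$ otherwise. Then
\[\frac1n\sum_{t=1}^nr(j_t)\le\sqrt{\frac{2y(1-y)\log(N+1)}{n}}+\frac{4\log(N+1)}{n}+5\beta+W,\]
where $W$ is a random variable with $\EE[W]=0$ and $\EE[W^2]\le16/n$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The algorithm is well defined.}
The median property gives $|s_t(j_t)|\le1$, and $\sum_ip_t(i)s_t(i)=0$ by construction. As $\lambda<1/2$, each $p_t$ is a probability vector with positive entries. We have $s_t(j_t)>0$ if $j_t=0$, and $s_t(j_t)<0$ if $j_t=N$, so $k_t\in[N]$.

\textbf{Step 2: Drift of the correct cut.}
Let $f_k=\mu_k-y$, and let $j^*$ be the number of $k$ with $g_k<-\beta$. Always $f_k\ge g_k$. Moreover $f_k=g_k$ for $k\le j^*$: this is clear for non-decreasing means, and otherwise it follows from $\min(f_k,f_N)=g_k<-\beta\le f_N$. We claim that
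\begin{equation}\label{eq:drift}
d_t:=s_t(j^*)f_{k_t}\ge r(j_t)-2\beta.
\end{equation}
\begin{itemize}
\item If $j_t>j^*$, then $d_t=f_{k_t}\ge g_{j_t}\ge-\beta$, while $r(j_t)\le\max(g_{j_t},\beta)\le g_{j_t}+2\beta$.
\item If $j_t<j^*$, then $k_t\le j_t+1\le j^*$, so $d_t=-g_{k_t}\ge-g_{j_t+1}=r(j_t)$.
\item If $j_t=j^*$, then $r(j_t)\le\beta$. Either $s_t(j^*)\ge0$ and $f_{k_t}=f_{j^*+1}\ge-\beta$, or $s_t(j^*)<0$ and $f_{k_t}=g_{j^*}<0$. In both cases $d_t\ge-\beta$.
\end{itemize}

\textbf{Step 3: Growth of its weight.}
Let $X_t=\log\big(1+\lambda s_t(j^*)(Y_t-y)\big)$. Since $p_{n+1}(j^*)\le1$, we have $\sum_tX_t\le\log(N+1)=nw$. Write $\EE_t$ for the expectation given the past before pull $t$. From $Y_t^2\le Y_t$ we get $\EE_t[(Y_t-y)^2]\le v+|f_{k_t}|$. Also $\log(1+x)\ge x-\frac{x^2}{2(1-\lambda)}$ for $|x|\le\lambda$. With $\kappa=\frac{\lambda}{2(1-\lambda)}<1$, this gives
\[\frac{\EE_t[X_t]}{\lambda}\ge d_t-\kappa|d_t|-\kappa v\ge(1-\kappa)r(j_t)-2(1+\kappa)\beta-\kappa v.\]
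The last step uses \eqref{eq:drift} and the fact that $x\mapsto x-\kappa|x|$ is increasing. Summing over $t$,
\[\frac1n\sum_tr(j_t)\le\frac{w}{\lambda(1-\kappa)}+\frac{\kappa v}{1-\kappa}+2\,\frac{1+\kappa}{1-\kappa}\,\beta+W,\qquad W:=\frac{\sum_t(\EE_t[X_t]-X_t)}{\lambda(1-\kappa)n}.\]

\textbf{Step 4: Constants.}
Let $\alpha=(3+2v/w)^{-1/2}\le1/\sqrt3$. Then $\lambda=2\alpha/(1+3\alpha)$ and $\kappa=\alpha/(1+\alpha)$. The first two terms add up to
\[2w+\frac{w}{2\alpha}+\frac{\alpha(2v+3w)}2=2w+\sqrt{w(2v+3w)}\le\sqrt{2vw}+4w.\]
The coefficient of $\beta$ is $2(1+2\alpha)\le5$. Finally $W$ is a sum of martingale differences and $|X_t|\le2\lambda$, so $\EE[W]=0$ and $\EE[W^2]\le4(1+\alpha)^2/n\le16/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mtbp}]
For $\nu\in\cB_m$ we have $\min(\mu_k,\mu_K)=\mu_k$, so \eqref{eq:cut} gives $R_T\le r(j_U)$. Take expectations in Lemma~\ref{lem:bisect} with $N=K$, $y=\tau$, $n=T$ and $\beta=0$. This proves the upper bound, and Proposition~\ref{prop:mlo} gives the equivalence.
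\end{proof}

\section{Proof of Theorem~\ref{thm:utbp}}\label{app:utbp}

In this section $K\to\infty$ and $K/T\to0$. The theorem follows from Propositions~\ref{prop:ulo} and~\ref{prop:uup} on letting $\eta\to0$.

\begin{proposition}\label{prop:ulo}
We have $\bR_T^*(\cB_u)\ge(1-o(1))\frac{\sigma}{2\sqrt e}\sqrt{K/T}$.
\end{proposition}

\begin{proof}
Fix a strategy and let $\eps=\frac\sigma2\sqrt{K/T}$. Under $\PP_0$ all arms are $\ber(\tau-\eps)$. Under $\PP_k$ arm $k$ is changed to $\ber(\tau+\eps)$. This problem is unimodal, and its regret is $\eps$ unless $\hat S=\{k\}$. Put
\[q=\frac1K\sum_k\PP_k(\hat S=\{k\}),\qquad q_0=\frac1K\sum_k\PP_0(\hat S=\{k\})\le\frac1K.\]
Let $N_k$ be the number of pulls of arm $k$. Convexity, data processing and the chain rule for relative entropy give
\[\kl(q_0,q)\le\frac1K\sum_k\EE_0[N_k]\kl(\tau-\eps,\tau+\eps)\le\frac12+o(1).\]
Since $q_0\le1/K$, the entropy of $\ber(q_0)$ is $o(1)$, so $\kl(q_0,q)\ge(1-q_0)\log\frac1{1-q}-o(1)$. Hence $1-q\ge e^{-1/2}-o(1)$. The average expected regret over the $K$ problems is $\eps(1-q)$.
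\end{proof}

\begin{proposition}\label{prop:uup}
There is a constant $B$, depending only on $\tau$, such that for every fixed $\eta\in(0,1/10]$ the algorithm \alg{Screen} satisfies
\[\sup_{\nu\in\cB_u}\EE_\nu[R_T]\le\Big(\frac{e^{(B+3)\eta}}{2\sqrt e}+3\eta+o(1)\Big)\,\sigma\sqrt{\frac{K}{(1-9\eta)T}}.\]
\end{proposition}

\begin{proof}
\textbf{Step 1: Definitions.}
Here $n\to\infty$ and $u\to0$. Line 6 is reached only if $a<1$, and then
\begin{equation}\label{eq:y}
\tau\ge y\ge\tau-ua-2\eta u,
\end{equation}
so eventually $y\in[0,1]$. Let $k^*$ be an arm with the largest mean $\mu^*$, and put
\[b=(\mu^*-\tau)_+/u,\qquad\Gamma=\mu^*-\mu_m.\]
Let $\xi_0,\xi_1,\xi_2$ be the largest estimation errors in the calls of \alg{Best} on $[K],A_1,A_2$. Each survivor uses at least $K^{1/4}n$ pulls, so $|A_2|\le2K^{3/4}+2$. By \eqref{eq:max},
\begin{equation}\label{eq:xi}
\EE[\xi_0^2]=O(u^2\log K),\qquad\EE[\xi_1^2+\xi_2^2]=O(u^2K^{-1/4}\log K).
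\end{equation}
Since $m_0\in A_2$, we have $\Gamma\le2\xi_0+2\xi_2$, and hence $\EE[\Gamma^2]=O(u^2\log K)$. Let $\cG$ be the event that $\xi_1\le\eta u$, that $\xi_2\le\eta u$, and that line 3 is not interrupted.

\textbf{Step 2: The event $\cG$ is likely.}
Draw the infinite sequences $(Y_{k,i})_i$ of line 3 in advance. Let $N_k\le\lceil K^{1/4}n\rceil$ be the length that the test of arm $k$ has in the absence of interruption. Call arm $k$ \emph{high} if $\mu_k>\max_{i\in A_1}\mu_i$, and \emph{low} otherwise.

By exchangeability, a uniformly random arm outside $A_1$ is high with probability at most $1/(|A_1|+1)$. So the expected number of high arms is at most $\sqrt K$. By Markov's inequality, their tests have total length above $\eta Kn/2$ with probability $O(K^{-1/4})$.

Now condition on line 2 and assume $\xi_1\le\eta u$. For a low arm, the increments of $S_k$ have mean at most $-u(1/2-\eta)$. They are also at least $-2$, so $S_k(N_k)\ge-nu/2-2$. Since $1/u=o(n)$, Wald's identity gives, eventually,
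\[\EE[N_k\mid\text{line 2}]\le\frac{n+4/u}{1-2\eta}\le(1+3\eta)n.\]
These $N_k$ are conditionally independent, with variance $O(K^{1/4}n^2)$. By Chebyshev's inequality, their sum exceeds $(1+7\eta/2)Kn$ with probability $O(K^{-3/4})$. Together with \eqref{eq:xi} and Markov's inequality, this proves
\begin{equation}\label{eq:G}
\PP(\cG^c)=O(K^{-1/4}\log K).
\end{equation}

\textbf{Step 3: Reduction to $\varphi$.}
Let $\cF$ be the history of lines 1 to 4. If line 5 returns $\emptyset$, the regret is $ub$. Otherwise let $r$ be the larger of the values \eqref{eq:r} of the two cuts in line 6. Both lists end with $m$, so Lemma~\ref{lem:bisect} gives
\[\EE[r\mid\cF,\text{ line 6 is run}]\le\rho+10(y-\mu_m)_+\]
for a deterministic $\rho=O(\sqrt{\log K/T})=O(u\sqrt{\log K/K})$.

By \eqref{eq:cut}, a returned arm has $\mu_k\ge y-r$, and any other arm has $\min(\mu_k,\mu_m)\le y+r$. In the second case, either $\mu_k\le\tau+r$, or $r\ge\mu_m-y$ and $\mu_k\le\tau+r+\Gamma$. With \eqref{eq:y}, the regret of line 6 is thus at most
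\[ua+2\eta u+r+\Gamma\,\ind\{r\ge\mu_m-y\}.\]
On $\cG$ we have $\mu_m-y\ge\eta u$. Averaging over line 5 and applying Markov's inequality to $r$, we obtain on $\cG$
\[\EE[R_T\mid\cF]\le u\varphi(a,b)+2\eta u+\rho+\frac{\Gamma\rho}{\eta u}.\]
The last two terms have expectation $o(u)$.

Outside $\cG$ we use that $(y-\mu_m)_+\le\xi_2$, and that $a>0$ implies $x<\tau$ and so $ub\le\Gamma+\xi_2$. This gives $\EE[R_T\mid\cF]\le2u+\rho+10\xi_2+\Gamma$, whose $L^2$ norm is $O(u\sqrt{\log K})$. By \eqref{eq:G} and the Cauchy--Schwarz inequality, $\cG^c$ contributes $O(uK^{-1/8}\log K)=o(u)$. Therefore
\begin{equation}\label{eq:red}
\EE[R_T]\le u\big(\EE[\varphi(a,b)\ind_\cG]+2\eta+o(1)\big).
\end{equation}

\textbf{Step 4: When the peak is not missed.}
If $b=0$, then $\varphi(a,b)\le1/4<1/(2\sqrt e)$ and we are done. Assume from now on that $b>0$, so that $\mu^*=\tau+ub$. Let $\cM$ be the event that $S_{k^*}(s)\le-nu/2$ for some $s\ge1$. On $\cG\setminus\cM$ the arm $k^*$ survives, so $x\ge\mu^*-\eta u$ and $a\le(\eta-b)_+$. Hence
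\begin{equation}\label{eq:found}
\varphi(a,b)\le(\eta-b)_+(1+b)\le\eta\qquad\text{on }\cG\setminus\cM.
\end{equation}

\textbf{Step 5: When the peak is missed.}
Choose $B\ge2$ such that $(1+s)e^{-4\sigma^2(s-1)}\le1/4$ for all $s>B$. We show that
\begin{equation}\label{eq:missed}
\EE[\varphi(a,b)\ind_{\cG\cap\cM}\mid\text{line 2}]\le\frac{e^{(B+3)\eta}}{2\sqrt e}.
\end{equation}
On $\cG$ we have $x\ge\mu_{m_1}-\eta u\ge x_1-2\eta u$, because $m_1\in A_2$. So on $\cG$,
\[a\le\bar a:=\min\Big\{1,\Big(\frac{\tau-x_1}{u}+2\eta\Big)_+\Big\},\]
and $\bar a$ is determined by line 2. If $\bar a=0$, then $\varphi(a,b)=0$ on $\cG$. Otherwise set $\delta=\bar a+b-1/2-2\eta$. The increments of $S_{k^*}$ then have mean at least $u\delta$, and \eqref{eq:phi} gives
\begin{equation}\label{eq:phid}
\varphi(a,b)\le\min\Big\{1+b,\ \frac{e^{\delta+2\eta}}{2\sqrt e}\Big\}\qquad\text{on }\cG.
\end{equation}
This settles the case $\delta\le0$.

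Let $\delta>0$ and $Y\sim\nu_{k^*}$. If $\theta>0$ satisfies $\log\EE e^{-\theta(Y-\mu^*)}\le\theta u\delta$, then $e^{-\theta S_{k^*}(s)}$ is a positive supermartingale. Its maximal inequality gives $\PP(\cM\mid\text{line 2})\le e^{-\theta nu/2}$. Recall that $nu^2=\sigma^2$.
\begin{itemize}
\item If $b>B$, Hoeffding's first bound allows $\theta=8u\delta$. Since $\delta\ge b-1$, the left side of \eqref{eq:missed} is at most $(1+b)e^{-4\sigma^2(b-1)}\le1/4$.
\item If $b\le B$, then $\delta\le B+1$ and $\mathrm{Var}(Y)\le\mu^*(1-\mu^*)\le\sigma^2+uB$. Take $\theta=2u\delta/((1+\eta)\sigma^2)$, which tends to $0$ uniformly. From $e^z\le1+z+z^2e^{|z|}/2$ we get, eventually,
\[\log\EE e^{-\theta(Y-\mu^*)}\le\tfrac12\theta^2e^\theta(\sigma^2+uB)\le\tfrac12\theta^2(1+\eta)\sigma^2=\theta u\delta.\]
So $\PP(\cM\mid\text{line 2})\le e^{-\delta/(1+\eta)}\le e^{-\delta+(B+1)\eta}$. With \eqref{eq:phid} this gives \eqref{eq:missed}.
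\end{itemize}
Inserting \eqref{eq:found} and \eqref{eq:missed} into \eqref{eq:red} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:ctbp}}\label{app:ctbp}

In this section $K\to\infty$ and $\log\log K/T\to0$. The theorem follows from Propositions~\ref{prop:clo} and~\ref{prop:cup} on letting $M\to\infty$.

\begin{proposition}\label{prop:clo}
We have $\bR_T^*(\cB_c)\ge(1-o(1))\,2\sigma\sqrt{\log\log K/T}$.
\end{proposition}

\begin{proof}
Fix an integer $B\ge3$. Let $J=\lfloor\log_B((K-1)/2)\rfloor$ and $N=(J+1)^2$, so that $\log N\sim2\log\log K$. With $\eps$ as in Lemma~\ref{lem:pack}, consider for $0\le i,j\le J$ the Bernoulli problem with means
\[\mu_k^{i,j}=\tau-\eps+2\eps\min\Big\{1,\ \frac{k-1}{B^i},\ \frac{K-k}{B^j}\Big\}.\]
These means are concave in $k$ and lie in $[\tau-\eps,\tau+\eps]$.

Suppose that $i<i'$, and take $k=1+B^i$. Then $K-k\ge(K-1)/2\ge B^J$, so for all $j,j'$,
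\[\mu_k^{i,j}=\tau+\eps,\qquad\mu_k^{i',j'}\le\tau-(1-2/B)\eps.\]
Problems with different second indices are separated in the same way at the other end. So Lemma~\ref{lem:pack} applies with $\eps'=(1-2/B)\eps$. Let $\eta\to0$ and $B\to\infty$.
\end{proof}

\begin{proposition}\label{prop:cup}
For every fixed $M\ge32$, the algorithm \alg{Zoom} eventually uses at most $T$ pulls, and
\[\sup_{\nu\in\cB_c}\EE_\nu[R_T]\le\Bigg(2\sigma\,\frac{M+1}{M-1}\sqrt{\frac{M+13}{M-6}}+\frac{128}{\sqrt M}+o(1)\Bigg)\sqrt{\frac{\log\log K}{T}}.\]
\end{proposition}

We first analyse one call of \alg{Cut} and one call of \alg{Refine}. Below, $C_M$ is a constant that depends only on $M$ and may change from line to line, and
\[\rho(y,n):=\sqrt{2y(1-y)\Lambda/n}+4\Lambda/n.\]

\begin{lemma}\label{lem:cut}
Let $y\in[0,1]$ and $n\ge M^2$. On a list with unimodal means and $\log(N+1)\le\Lambda$, the routine \alg{Cut} uses at most $(1+6/M)n$ pulls. Its output $\hat\jmath$ satisfies
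\[r(\hat\jmath)\le\frac{M}{M-1}\,\rho(y,n)+10(y-\mu_N)_++W,\]
where $W\ge0$ and $\EE[W^2]\le C_M/n$.
\end{lemma}

\begin{proof}
There are between $1$ and $M$ candidates. So line 2 uses at most $3M\cdot2n/M^2$ pulls.

Let $r_0$ be the smallest value of $r$ on a candidate. The sublevel sets of $r$ are intervals, so the entries with $r<r_0$ occupy consecutive positions in the sorted sequence. None of these positions is a multiple of $\lceil n/M\rceil$, so there are fewer than $n/M$ of them. Hence
\[\frac1n\sum_tr(j_t)\ge\Big(1-\frac1M\Big)r_0.\]
Let $\xi$ be the largest estimation error in line 2. Each candidate's value of $r$ is estimated within $\xi$, so $r(\hat\jmath)\le r_0+2\xi$. Now apply Lemma~\ref{lem:bisect} and \eqref{eq:max}.
\end{proof}

\begin{lemma}\label{lem:refine}
Let $\nu\in\cB_c$, $y\in[0,1]$ and $n\ge M^2$. Let $I$ be a non-empty interval of arms and $D=\max_{k\in I}(y-\mu_k)_+$. Then $\alg{Refine}(I,y,n)$ uses at most $(2+26/M)n$ pulls. It returns an interval $I'\subset I$, possibly empty, with
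\[\ell_y(I',I)\le\frac{M+1}{M-1}\,\rho(y,n)+\frac DM+W,\]
where $W\ge0$ and $\EE[W^2]\le C_M/n$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Sizes.}
Since $(1+\gamma)^M\ge2$, we have $|\cO|\le2+M\log_2K$. So both lists satisfy $\log(N+1)\le\Lambda$. If $d\ge1$, an element $o\ge d/4$ of $\cO$ comes from a power $(1+\gamma)^i\in[d/8,d]$, and there are at most $3M+1$ such powers. Thus $|P|\le7M$, which is also true for $d=0$. Line 2 uses at most $14n/M$ pulls, and Lemma~\ref{lem:cut} gives the stated total.

\textbf{Step 2: Approximation by the grid.}
Let $f_k=\mu_k-y$. For each $k\in I$ there is $o\in\cO$ with
\begin{equation}\label{eq:grid}
\frac{k-l}{1+\gamma}\le o\le k-l\qquad\text{and}\qquad f_k\le(1+\gamma)f_{l+o}+\gamma D.
\end{equation}
Indeed, $h=f+D$ is concave and non-negative on $I$, and the second inequality says that $h_k\le(1+\gamma)h_{l+o}$. For $k=l$ take $o=0$. Otherwise take $o=\lceil(1+\gamma)^i\rceil$, where $(1+\gamma)^i\le k-l<(1+\gamma)^{i+1}$, and use $h_{l+o}\ge\frac{o}{k-l}h_k$. The same statement holds from the right end of $I$.

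Every $k\in I$ is at distance at least $d/2$ from one of the two ends. The grid point obtained from that end belongs to $P$. So $P$ is non-empty, and
\begin{equation}\label{eq:peak}
\max_If\le(1+\gamma)\max_Pf+\gamma D.
\end{equation}

\textbf{Step 3: The error.}
Let $\xi$ be the largest estimation error in line 2. By \eqref{eq:max}, $\EE[\xi^2]\le C_M/n$. If line 2 returns $\emptyset$, then $\max_Pf\le\xi$, and \eqref{eq:peak} gives $\ell_y(\emptyset,I)\le(1+\gamma)\xi+\gamma D$.

Otherwise $f_m\ge-\xi$ and $\max_Pf\le f_m+2\xi$. Let $r$ be the larger of the values \eqref{eq:r} of the two cuts. Lemma~\ref{lem:cut}, applied conditionally on line 2, gives
\[r\le\frac M{M-1}\,\rho(y,n)+10\xi+W',\qquad W'\ge0,\quad\EE[W'^2]\le C_M/n.\]
Each endpoint of $I'$ is either $m$ or an accepted arm. By \eqref{eq:cut} and concavity, $f\ge-\max(r,\xi)$ on $I'$.

Now let $k\in I\setminus I'$, say to the left of $I'$, and take $o$ from \eqref{eq:grid}. The arm $l+o\le k$ belongs to the left list and is not accepted, so $\min(f_{l+o},f_m)\le r$ by \eqref{eq:cut}. If $f_{l+o}\le r$ we use \eqref{eq:grid}, and if $f_m\le r$ we use \eqref{eq:peak}. In both cases $f_k\le(1+\gamma)(r+2\xi)+\gamma D$. This last quantity therefore bounds $\ell_y(I',I)$, and the lemma follows.
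\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cup}]
\textbf{Step 1: Budget.}
We have $\Lambda\sim\log\log K$ and $\zeta\to0$. So eventually $\Lambda\ge M^2$, $n_0\ge M^2$ and $H\ge1$. For $1\le i\le H$, the inequality $z_i\le1$ gives $T/(2^iM)\ge\Lambda$, and therefore
\[M^2\le\Lambda\le n_i\le\frac{2T}{2^iM}.\]
Lemma~\ref{lem:refine} thus applies in every phase, conditionally on the earlier ones. The total number of pulls is at most
\[3\sum_{i=1}^Hn_i+\Big(2+\frac{26}M\Big)n_0\le\frac{6T}M+\Big(1-\frac6M\Big)T=T.\]

\textbf{Step 2: The phases $i\ge1$.}
Put
\[L_i=\ell_{\tau-z_i}(I_i,I_{i+1}),\qquad D_i=\max_{k\in I_i}(\tau-\mu_k)_+,\]
with $D_i=0$ if $I_i$ is empty. Lemma~\ref{lem:refine} gives, for $0\le i\le H$,
\begin{equation}\label{eq:Li}
L_i\le\frac{M+1}{M-1}\,\rho(\tau-z_i,n_i)+\frac{D_{i+1}}M+W_i,\qquad\EE[W_i^2]\le\frac{C_M}{n_i}.
\end{equation}
Let $X_i=(L_i-z_i)_+$ for $1\le i\le H$, and $X_{H+1}=0$. An arm removed in phase $i\ge1$ has $\mu_k-\tau\le X_i$. Also
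\[D_i\le2z_i+X_i\qquad(1\le i\le H+1).\]
For $i\le H$ this follows from $D_i\le z_i+L_i$, and for $i=H+1$ from $D_{H+1}\le\tau<z_{H+1}$.

Let $1\le i\le H$. As $\Lambda/n_i\le\min(1,2^i\zeta^2)$, the first term in \eqref{eq:Li} is at most $10\cdot2^{i/2}\zeta\le z_i/4$. As $M\ge32$, the second is at most $(8z_i+X_{i+1})/M\le z_i/4+X_{i+1}/2$. Using $(s-c)_+\le s^2/(4c)$ for $c>0$, we get
\[X_i\le\frac{X_{i+1}}2+\Big(W_i-\frac{z_i}2\Big)_+\le\frac{X_{i+1}}2+\frac{W_i^2}{2z_i}.\]
Summing over $i$ and taking expectations,
\begin{equation}\label{eq:X}
\EE\Big[\sum_{i=1}^HX_i\Big]\le\sum_{i=1}^H\frac{C_M}{n_iz_i}\le\frac{C_M}{T\zeta}\sum_{i\ge1}2^{-i}=O\Big(\frac1{\sqrt{T\Lambda}}\Big).
\end{equation}
This bound does not depend on the number $H$ of phases, which is why $T$ may be arbitrarily large compared with $K$.

\textbf{Step 3: The last phase.}
Every arm either lies in $I_1$ or was removed in a phase $i\ge1$, so $R_T\le L_0+\sum_{i=1}^HX_i$. Use \eqref{eq:Li} for $i=0$, the bound $D_1\le128\zeta+X_1$, and \eqref{eq:X}. This gives
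\[\EE[R_T]\le\frac{M+1}{M-1}\,\rho(\tau,n_0)+\frac{128}{\sqrt M}\sqrt{\frac\Lambda T}+O\Big(\frac1{\sqrt T}\Big).\]
Finally $\rho(\tau,n_0)\sim2\sigma\sqrt{\frac{M+13}{M-6}}\sqrt{\Lambda/T}$, and $\Lambda\sim\log\log K\to\infty$.
\end{proof}

\end{document}
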